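# Softmax Policy Gradient, Run Backward with a Critic, Is Nearly Minimax Optimal for Finite-Horizon MDPs with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of unregularized softmax policy gradient (PG) in finite Markov decision processes (MDPs) with a generative model. Most rates for this method depend on the smallest probability that the iterates give to an optimal action. With a small constant step-size, the number of iterations can be doubly exponential in the horizon. We show that the same gradient step nevertheless suffices for statistical optimality.

Our method handles the time steps in reverse order. At each state, it runs single-sample PG twice from uniform logits, uses a critic, and returns a weighted average of the iterates. Its scalar step-size scales with the softmax normalizer and requires no knowledge of the rewards or transitions.

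For $S$ states, $A$ actions, horizon $H$, time-dependent dynamics and $\epsilon\in(0,1]$, the method finds an $\epsilon$-optimal policy with high probability from $\tilde{\mathcal O}(SAH^4/\epsilon^2)$ transitions, each used once. For small $\epsilon$, this matches the minimax lower bound up to logarithms, whereas backward methods that observe only Monte Carlo returns need $\Omega(SAH^5/\epsilon^2)$ rollouts. For discounted MDPs, a multi-stage variant finds a stationary $\epsilon$-optimal policy from $\tilde{\mathcal O}(SA/((1-\gamma)^4\epsilon^2))$ transitions, one horizon factor above the minimax rate. The main tool is a variance-dependent guarantee for the stochastic gradient bandit.

**Keywords:** Reinforcement Learning, Policy Gradient, Sample Complexity

## 1. Introduction

Softmax policy gradient is the basic model for studying how gradient ascent optimizes a policy. With exact gradients and an exploratory initial distribution, it converges to an optimal policy [1] at an $\mathcal O(1/T)$ rate [20]. Early stochastic guarantees needed step-sizes that depend on the optimal action [24] or on the reward gaps [21]. Lu, Aghaei, Raj and Vaswani [18, 19] asked for methods that can be configured without such oracle knowledge. They obtained an $\tilde{\mathcal O}(\epsilon^{-3})$ complexity using exponentially decreasing step-sizes.

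Their bound still depends on a constant $\mu$, governed by the smallest probability of an optimal action along the run, and [18] leaves its control open. The difficulty is real: exact PG with a small constant step-size can take $S^{2^{\Omega(1/(1-\gamma))}}$ iterations [16].

Polynomial guarantees are known after adding a log-barrier, at an $\tilde{\mathcal O}(\epsilon^{-6})$ cost [24], or after replacing the softmax [11]. They are also known for *dynamic* PG, which trains one time step after another [9, 10]. Its stochastic analysis uses large batches and has a high power of $1/\epsilon$. Near-minimax sample complexity has recently been reported for natural PG [4] and variance-reduced PG [6].

We ask whether the plain softmax gradient step can be statistically optimal in MDPs, with no oracle knowledge and no hidden constants.

**Contribution 1:** In Section 3, we give a step-size rule for single-sample softmax PG on a bandit. From uniform logits, the averaged policy competes with any action. The leading error depends only on the second moments of that action and of the returned policy. The bound involves neither $\mu$ nor the reward gaps.

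**Contribution 2:** In Section 4, we apply this rule backward in time, with a critic, to finite-horizon MDPs with a generative model. For $\epsilon\le1$, the method needs $\tilde{\mathcal O}(SAH^4/\epsilon^2)$ transitions and equally many gradient steps. It uses no policy regularizer, preconditioner, replay, table of action values or maximization over actions. To our knowledge, this rate was not previously known for the unregularized Euclidean softmax update.

**Contribution 3:** In Section 5, we treat discounted MDPs with a generative model. For $\epsilon\le1$, a multi-stage method returns a stationary policy after $\tilde{\mathcal O}(SA/((1-\gamma)^4\epsilon^2))$ transitions.

**Contribution 4:** In Section 6, we show that for small $\epsilon$, every backward method based only on Monte Carlo returns loses a factor of $H$. Hence no choice of step-sizes makes dynamic PG with REINFORCE estimates optimal.

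## 2. Problem Formulation and Background

We consider $S$ states, $A\ge2$ actions and possibly random rewards in $[0,1]$.

A *finite-horizon* MDP has steps $h=1,\dots,H$. Its rewards, transitions and policies may depend on $h$. Let $V_h^\pi(s)$ be the expected total reward from state $s$ at step $h$, and let $V_h^*(s)$ be its maximum over policies. A policy is $\epsilon$-optimal if $V_h^*(s)-V_h^\pi(s)\le\epsilon$ for all $s$ and $h$.

A *discounted* MDP has time-invariant dynamics and a discount factor $\gamma\in[0,1)$. In this case we write $H:=1/(1-\gamma)$. A policy is $\epsilon$-optimal if $V^*(s)-V^\pi(s)\le\epsilon$ for all $s$.

The learner has a *generative model*. It names a state, an action and, where relevant, a step. It then receives an independent sample of the reward and the next state. We count these transitions. Our algorithms use the model to choose the state, and always draw the action from the current policy.

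At a single state, logits $\theta\in\mathbb R^A$ define the policy $\pi_\theta(a)=e^{\theta(a)}/Z(\theta)$, where $Z(\theta):=\sum_a e^{\theta(a)}$. We abbreviate $\pi_t:=\pi_{\theta_t}$ and $Z_t:=Z(\theta_t)$. The vector $\mathbf 1_a$ is the indicator of action $a$.

## 3. Stochastic Policy Gradient for Bandits

Suppose that action $a$ yields an independent sample $X\in[0,1]$ with mean $Q(a)$. Fix a baseline $b\in[0,1]$ and define
$$m(a):=\mathbb E[(X-b)^2\mid a].$$
In iteration $t$, we draw $a_t\sim\pi_t$, observe $X_t$ and set $Y_t:=X_t-b$. The direction below is the usual importance-sampled gradient, as in [18], with a baseline. Our rule concerns only its scalar multiplier.

**Update 1** *(Stochastic Softmax PG, Normalizer Step-Size)* Starting from $\theta_1=0$ and $W_1=1/n$,
$$\eta_t=\min\Big\{\eta_{\max},\frac{Z_tW_t}{n}\Big\},\qquad \theta_{t+1}=\theta_t+\eta_tY_t(\mathbf 1_{a_t}-\pi_t),\qquad W_{t+1}=W_t+\frac{\eta_t}{Z_t}.$$

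To motivate the rule, consider $e^{-\theta_t(a)}$. To first order, its increment is
$$\frac{\eta_t}{Z_t}\Big(Y_t-\frac{\mathbb 1\{a_t=a\}}{\pi_t(a)}Y_t\Big).$$
The first term is shared by all actions. The logits therefore store importance-sampled reward estimates in which sample $t$ has weight $\eta_t/Z_t$. As the policy concentrates, $Z_t$ grows, so a non-increasing step-size lets the earliest samples dominate.

Update 1 instead limits each weight to a $1/n$ fraction of the accumulated weight $W_t$. Until the cap is first reached, it gives $\eta_t=Z_t(1+1/n)^{t-1}/n^2$.

Several earlier ideas are related. The increasing line-search of [18] enlarges step-sizes geometrically in the exact setting. Lattimore [13] uses $e^{-\theta_t(a)}$ to bound the logits from below, and suggests increasing the learning rate over time. Exponential reparameterization is also known to be related to log-barrier mirror descent [2], which admits second-order bandit bounds [23].

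Algorithm 1 (Appendix E) runs Update 1 until the first iteration $N$ at which $\Sigma:=\sum_{t\le N}\eta_t\ge n\eta_{\max}$. It returns a policy and a value estimate,
$$\bar\pi=\frac1\Sigma\sum_{t\le N}\eta_t\pi_t,\qquad \hat v=\operatorname{clip}_{[0,1]}\Big(b+\frac1\Sigma\sum_{t\le N}\eta_t\big(Y_t+2\beta Y_t^2\big)\Big).\tag{1}$$
The following theorem is proved in Appendix B.

**Theorem 1** *Let $\beta\in(0,1]$, $\delta_0\in(0,1)$, and let $n\ge3$ be an integer. Set*
$$\Lambda:=\log\frac{32nA}{\delta_0},\qquad \eta_{\max}:=\frac{\beta}{210\Lambda},\qquad \zeta:=\frac{8A\log n}{n\eta_{\max}},$$
*and assume $\zeta\le1$. Algorithm 1 uses at most $4n\log n$ samples. With probability at least $1-\delta_0$, for every action $a$,*
$$Q(a)-\langle\bar\pi,Q\rangle\le\beta\big(m(a)+\langle\bar\pi,m\rangle\big)+4\zeta+\beta^2,\tag{2}$$
$$Q(a)-\beta m(a)-5\zeta-\beta^2\ \le\ \hat v\ \le\ \langle\bar\pi,Q\rangle+3\beta\langle\bar\pi,m\rangle+\zeta.\tag{3}$$

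The finite-time guarantees in [5, 8, 13, 21] tune a constant step-size to the reward gaps, and [12] shows in a diffusion model that such tuning can be necessary. Theorem 1 needs no gaps.

Since $\zeta=\tilde{\mathcal O}(A/(\beta n))$, inequality (2) has the form of a Bernstein bound. The second moment of an action other than $a$ enters only in proportion to the mass that $\bar\pi$ gives it. This property is what yields the optimal dependence on the horizon.

## 4. Stochastic Policy Gradient for Finite-Horizon MDPs

As in dynamic PG [9], we train steps $H,H-1,\dots,1$ in turn. A worst-case bandit guarantee is too weak here. Accuracy $\epsilon/H$ with returns of size $H$ costs order $AH^4/\epsilon^2$ samples at each of the $SH$ state-step pairs, or $SAH^5/\epsilon^2$ in total.

To save a factor of $H$, we use the fact that one-step variances along a trajectory sum to at most the variance of the return [3]. We keep a critic $U_h(s)\in[0,1]$ for the average reward per remaining step. At state $s$ and step $h$, a transition $(r,s')$ gives the bandit sample
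$$X=p_h r+(1-p_h)U_{h+1}(s'),\qquad p_h:=\frac1{H-h+1}.\tag{4}$$

Two obstacles remain. First, $m(a)$ contains $(Q(a)-b)^2$ as well as the variance. We therefore run Algorithm 1 twice, and use the value from the first run as the baseline of the second (Algorithm 2).

Second, (2) contains a second moment under the *learned* policy, which need not be summable along a trajectory of the *optimal* policy. The quadratic term in (1) removes it from the lower bound in (3). Each side of (3) then involves only one policy. A backward sweep with a variance-based bonus was used by Li, Chi, Wei and Chen [15], whose inner learner applies exponential weights to explicit action-value estimates.

Algorithm 3 applies Algorithm 2 at every state and step. Let $I:=H$ be the number of stages, and choose
$$\beta=\frac{\epsilon}{30H},\qquad \delta_0=\frac{\delta}{2SI},\qquad n=\text{the least integer}\ge3\text{ for which }\zeta\le\frac\beta H.\tag{5}$$
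These parameters depend only on $S,A,H,\epsilon$ and $\delta$. Write $\mathcal L:=\log(2SAH/(\epsilon\delta))$. Our main result is proved in Appendix C.2.

**Theorem 2** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For every finite-horizon MDP with a generative model, Algorithm 3 with parameters (5) returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It always uses at most*
$$\mathcal O\Big(\frac{SAH^4}{\epsilon^2}\,\mathcal L^3\Big)$$
*transitions, with one application of Update 1 per transition. The implied constant is universal.*

Up to logarithms, this is the sample complexity of planning in an estimated model [17].

## 5. Multi-Stage Policy Gradient for Discounted MDPs

In the discounted setting, Algorithm 4 runs $I:=\lceil H\log(1/\beta)\rceil$ stages. Stage $i$ applies Algorithm 2 at each state to the sample
$$X=(1-\gamma)r+\gamma U^{i-1}(s'),\tag{6}$$
where $U^{i-1}$ is the previous critic. A state adopts the new policy and value only if its value does not decrease. This is the monotonicity device of Sidford et al. [22], and it allows us to return a stationary policy. We prove the following result in Appendix C.3.

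**Theorem 3** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For every discounted MDP with a generative model, Algorithm 4 with parameters (5) returns a stationary $\epsilon$-optimal policy with probability at least $1-\delta$. It always uses at most*
$$\mathcal O\Big(\frac{SA}{(1-\gamma)^4\epsilon^2}\,\mathcal L^4\Big)$$
*transitions.*

In comparison with [18, 19], the power of $1/\epsilon$ drops from three to two, and $\mu$ disappears. The rate agrees, up to logarithms, with the tight complexity of synchronous Q-learning for estimating the optimal action values [14]. It exceeds the discounted minimax rate [3, 22] by a factor of $1/(1-\gamma)$.

## 6. Lower Bounds

A *backward Monte Carlo method* fixes its policies $\hat\pi_H,\dots,\hat\pi_1$ in this order. While working on step $h$, it may repeatedly choose a pair $(s,a)$. It observes only the total reward of a rollout that starts from this pair at step $h$ and then follows the policies already fixed. This class contains dynamic PG with REINFORCE estimates [9], under any step-sizes and batch sizes.

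**Theorem 4** *Let $S\ge3$, $A\ge2$, $H\ge2$ and $0<\epsilon\le H/480$. Suppose an algorithm makes at most $T$ queries and, on every finite-horizon MDP of this size, returns an $\epsilon$-optimal policy with probability at least $0.9$. For a universal $c>0$:*

*(i) if the queries are transitions from a generative model, then $T\ge cSAH^4/\epsilon^2$;*

*(ii) if the algorithm is a backward Monte Carlo method and the queries are rollouts, then $T\ge cSAH^5/\epsilon^2$.*

Part (i) is the known minimax rate (see [15, 17]). We include it because the argument in Appendix D proves both parts at once. For $\epsilon\le\min\{1,H/480\}$, Theorem 2 is therefore optimal up to logarithms.

## 7. Discussion

The unregularized softmax gradient step can attain the minimax sample complexity of finite-horizon MDPs, up to logarithms, with parameters that require no knowledge of the environment beyond its size.

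The result relies on a generative model, separate step-sizes at different states, restarts from uniform logits, a critic and averaging. It does not apply to training all states simultaneously with one step-size, so it is consistent with [16]. Nor does it bound $\mu$ for the schedules of [18]. Our constants are large, and we report no experiments.

It remains open to obtain the optimal horizon dependence without averaging, to close the gap in the discounted setting, and to dispense with the generative model.

# Supplementary Material

**Organization of the Appendix.** Appendix A fixes notation. Appendices B, C and D contain the proofs for bandits, MDPs and the lower bounds. Appendix E lists the algorithms, and Appendix F proves three auxiliary lemmas.

## Appendix A. Definitions

Consider one run of Algorithm 1. Let $\mathbb E_t$ denote expectation given the history before $a_t$ is drawn. For a sequence $y_t$, write $\bar y:=\Sigma^{-1}\sum_{t\le N}\eta_ty_t$. Set $q:=Q-b$ and $\bar m:=\langle\bar\pi,m\rangle$. Note that $|q(a)|\le1$ and $m(a)\le1$.

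Define
$$w_t:=\frac{\eta_t}{Z_t},\qquad u_t(a):=e^{-\theta_t(a)},\qquad x_t(a):=\frac{u_t(a)}{W_t},$$
$$\hat x(a):=\max_{t\le N}\frac{\eta_tx_t(a)}{\eta_{\max}},\qquad \psi_t:=\frac{A}{Z_tW_t}+\frac{2W_1}{W_t}.$$
These definitions give
$$\eta_tu_t(a)\pi_t(a)=w_t,\qquad w_t\le\frac{W_t}n,\qquad\langle\pi_t,x_t\rangle=\frac A{Z_tW_t}.\tag{7}$$

We split $u_t(a)$ into a part shared by all actions and a residual:
$$c_t:=\frac{1+\sum_{j<t}w_jY_j}{W_t},\qquad D_t(a):=u_{t+1}(a)-u_t(a)-w_tY_t,$$
$$R_t(a):=\sum_{j<t}\big(D_j(a)+w_jq(a)\big),\qquad\xi(a):=\max_{t\le N}\frac{|R_t(a)|}{W_t}.$$
Since $u_1(a)=1$, telescoping gives $u_t(a)=W_tc_t-(W_t-W_1)q(a)+R_t(a)$. Hence, for $t\le N$,
$$|x_t(a)-c_t+q(a)|\le\frac{W_1}{W_t}+\xi(a).\tag{8}$$

## Appendix B. Bandit Proofs

The hypotheses of Theorem 1 hold throughout this appendix. They imply $\Lambda\ge1$, $\eta_{\max}\le1/210$ and $n\ge1/\eta_{\max}$.

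### B.1. Properties of the Step-Size

**Lemma 5** *On every sample path:*

*(a) $n\eta_{\max}\le\Sigma\le2n\eta_{\max}$, $W_{N+1}\le n$ and $N\le4n\log n$.*

*(b) $\bar\psi\le\zeta$, and $\eta_t\psi_t/\eta_{\max}\le\zeta$ for all $t\le N$.*

**Proof** (a) Throughout the run, the sum of the step-sizes is at most $(n+1)\eta_{\max}$. The logits sum to zero, so $Z_t\ge A$ by the AM–GM inequality. Thus $W_t\le1/n+(n+1)\eta_{\max}/A\le n$.

At most $n$ iterations have $\eta_t=\eta_{\max}$. Every other iteration multiplies $W_t$ by $1+1/n$. Since $W_t/W_1\le n^2$, there are at most $2\log n/\log(1+1/n)\le3n\log n$ of these. So the algorithm stops with $N\le4n\log n$, and the lower bound on $\Sigma$ is the stopping rule.

(b) We first show that $\eta_tW_1/W_t\le A/(2n)$. Note that $|\theta_t(a)|\le\sum_{j<t}\eta_j$.

- If $\sum_{j<t}\eta_j<1$, then $Z_t\le3A$. Hence $\eta_tW_1/W_t\le Z_tW_1/n\le3A/n^2$.
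- Otherwise, the earlier iterations covered by the first case have total step-size at least $1$. They contribute at least $1/(3A)$ to $W_t$. Hence $\eta_tW_1/W_t\le3A\eta_{\max}/n$.

Both bounds are at most $A/(2n)$. Together with $\eta_t\le Z_tW_t/n$, this gives $\eta_t\psi_t\le2A/n$. The second claim follows directly, and the first follows by summing over $t$ and using (a). ■

### B.2. Bounding the Residual

**Lemma 6** *With probability at least $1-15\delta_0/16$, for every $a$,*
$$\xi(a)\le\frac{\bar x(a)}6+\frac{\beta}{210}\big(98m(a)+4\bar m+4\hat x(a)\big).$$

**Proof** Fix $a$ and omit it from $u_j,x_j,D_j$ and $R_j$. Let $y_j:=\eta_jY_j(\mathbb 1\{a_j=a\}-\pi_j(a))$, so that $u_{j+1}=u_je^{-y_j}$. For $|y|\le1$ we have $0\le e^{-y}-1+y\le y^2$. By (7),
$$D_j=-\eta_ju_jY_j\mathbb 1\{a_j=a\}+\rho_j,\qquad0\le\rho_j\le u_jy_j^2.$$
Taking expectations and using (7) again,
$$0\le\mathbb E_jD_j+w_jq(a)\le\eta_jw_j\big(m(a)+\langle\pi_j,m\rangle\big).\tag{9}$$

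If $a_j=a$, then $|D_j|\le2\eta_ju_j|Y_j|$. Otherwise, $|D_j|\le\eta_j^2u_j\pi_j(a)^2Y_j^2\le\eta_jw_j|Y_j|$. Since $w_j\le u_j$,
$$|D_j|\le2\eta_ju_j,\qquad\mathbb E_jD_j^2\le4\eta_jw_ju_jm(a)+\eta_j^2w_j^2\langle\pi_j,m\rangle.\tag{10}$$

Apply Lemma 8 to $D_j$ for every action and every scale $\lambda=2^k$ with integer $|k|\le7n$. The total failure probability is at most $2A(14n+1)e^{-\Lambda}\le15\delta_0/16$. We work on the complementary event.

Fix $t\le N$ and set
$$\lambda_0:=\eta_{\max}W_t\big(48m(a)+2\hat x(a)\big).$$
We have $\lambda_0\ge2\eta_1\ge n^{-2}$. Also $u_j\le e^n$ for $j\le N$, so $\lambda_0\le n(48+2ne^n)$. Therefore one of our scales $\lambda$ lies in $[\lambda_0,2\lambda_0)$.

For $j<t$ we have $2\eta_ju_j\le2\eta_{\max}W_t\hat x(a)\le\lambda$. So the bound of Lemma 8 applies at this scale, and $\eta_jw_j\le\lambda$ as well. Combining it with (9) and (10),
$$|R_t|\le\frac{4m(a)}\lambda\sum_{j<t}\eta_jw_ju_j+\sum_{j<t}\eta_jw_j\big(m(a)+2\langle\pi_j,m\rangle\big)+\lambda\Lambda.$$
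Using $w_j\le W_t/n$, $u_j\le W_tx_j$ and $\Sigma/n\le2\eta_{\max}$,
$$\frac{|R_t|}{W_t}\le\frac{8\eta_{\max}W_tm(a)}{\lambda}\,\bar x(a)+2\eta_{\max}\big(m(a)+2\bar m\big)+\frac{\lambda\Lambda}{W_t}.$$
The first term is at most $\bar x(a)/6$. The last is at most $\eta_{\max}\Lambda(96m(a)+4\hat x(a))$. The claim follows from $\Lambda\ge1$ and $\eta_{\max}\Lambda=\beta/210$. ■

### B.3. Proof of Theorem 1

The sample bound is Lemma 5(a). Work on the event of Lemma 6, and define
$$d(a):=\bar c-q(a),\qquad z(a):=d(a)+\xi(a)+\zeta,\qquad\Gamma:=\max\Big\{0,\ \max_a\big(\xi(a)-d(a)\big)\Big\}.$$

**Step 1: Consequences of (8).** Averaging (8) and using Lemma 5(b),
$$0\le\bar x(a)\le z(a).\tag{11}$$
Next, take the expectation of (8) over $a\sim\pi_t$. By (7),
$$c_t\le\frac A{Z_tW_t}+\frac{W_1}{W_t}+\langle\pi_t,q+\xi\rangle.\tag{12}$$
Averaging (12) over $t$,
$$\langle\bar\pi,d\rangle\le\zeta+\langle\bar\pi,\xi\rangle.\tag{13}$$
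Substituting (12) into (8),
$$x_t(a)\le\psi_t+\Big[\max_{a'}\big(q(a')+\xi(a')\big)-q(a)+\xi(a)\Big].$$
The bracket is non-negative and at most $\Gamma+d(a)+\xi(a)$. Multiplying by $\eta_t/\eta_{\max}\le1$ and using Lemma 5(b),
$$\hat x(a)\le z(a)+\Gamma.\tag{14}$$

**Step 2: Bounding $\Gamma$.** Let $g(a):=\frac\beta{210}(98m(a)+4\bar m)\le\beta/2$ and $\omega:=\beta\Gamma/50$. Substituting (11) and (14) into Lemma 6,
$$\xi(a)\le\frac{z(a)}4+g(a)+\omega.\tag{15}$$
Since $z(a)\ge0$,
$$\xi(a)-d(a)=2\xi(a)-z(a)+\zeta\le\zeta+\beta+\frac\Gamma{25}.$$
Hence $\Gamma\le2(\zeta+\beta)$, and so $\omega\le(\zeta+\beta^2)/25$.

**Step 3: The policy.** By (15) and $z(a)\ge0$,
$$-d(a)=\xi(a)+\zeta-z(a)\le\zeta+g(a)+\omega.$$
Rearranging (15) also gives $3\xi(a)\le d(a)+\zeta+4g(a)+4\omega$. Together with (13), this yields
$$\langle\bar\pi,d\rangle\le2\zeta+2\langle\bar\pi,g\rangle+2\omega.$$
Adding the two bounds,
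$$Q(a)-\langle\bar\pi,Q\rangle=\langle\bar\pi,d\rangle-d(a)\le3\zeta+3\omega+\frac\beta{210}\big(98m(a)+208\bar m\big).$$
This proves (2).

**Step 4: The value.** The variable $\eta_t(Y_t+2\beta Y_t^2)$ has conditional mean $\eta_t\langle\pi_t,q+2\beta m\rangle$. Its absolute value is at most $3\eta_{\max}\le1/\Lambda$. Its conditional second moment is at most $9\eta_{\max}\eta_t\langle\pi_t,m\rangle$.

Apply Lemma 8 with $\lambda=1/\Lambda$. This fails with probability at most $2e^{-\Lambda}\le\delta_0/16$. Otherwise, the value $\tilde v$ in (1) before clipping satisfies
$$\big|\tilde v-\langle\bar\pi,Q\rangle-2\beta\bar m\big|\le9\eta_{\max}\Lambda\bar m+\frac1\Sigma\le\beta\bar m+\zeta.$$
With (2), this proves (3) for $\tilde v$. The lower bound in (3) is at most $1$ and the upper bound is at least $0$, so clipping preserves both. ■

## Appendix C. MDP Proofs

We use the parameters (5) and write $\kappa:=\beta/H$. Since $\beta\le1/(30H)$,
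$$\zeta\le\kappa\le\beta,\qquad\beta^2\le\kappa,\qquad675\beta^3\le\kappa.$$
The condition $\zeta\le\beta/H$ reads $n\ge1680AH\Lambda\log n/\beta^2$. Hence $n=\mathcal O(AH^3\mathcal L^2/\epsilon^2)$.

Algorithms 3 and 4 call Algorithm 1 exactly $2SI$ times. They therefore use at most $8SIn\log n$ transitions. This gives the sample bounds in Theorems 2 and 3.

### C.1. The Effect of the Second Run

We write $\mathbb E_{\bar\pi}$ and $\operatorname{Var}_{\bar\pi}$ for the mean and variance of a fresh sample $X$ whose action is drawn from $\bar\pi$.

**Lemma 7** *With probability at least $1-2\delta_0$, the output of Algorithm 2 satisfies*
$$\hat v\ge Q(a)-\beta\operatorname{Var}(X\mid a)-7\kappa\quad\text{for every }a,\tag{16}$$
$$\hat v\le\mathbb E_{\bar\pi}X+3\beta\operatorname{Var}_{\bar\pi}X+2\kappa.\tag{17}$$

**Proof** Apply Theorem 1 to the first run, and then to the second run conditionally on the first. Let $Q_{\max}:=\max_aQ(a)$. Since $m\le1$, inequality (3) shows that both runs satisfy
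$$Q_{\max}-7\beta\le\hat v\le\langle\bar\pi,Q\rangle+4\beta\le Q_{\max}+4\beta.\tag{18}$$

Now consider the second run. By (18), both $b$ and $\langle\bar\pi,Q\rangle$ lie in $[Q_{\max}-11\beta,\,Q_{\max}+4\beta]$. Hence
$$\bar m=\operatorname{Var}_{\bar\pi}X+\big(\langle\bar\pi,Q\rangle-b\big)^2\le\operatorname{Var}_{\bar\pi}X+225\beta^2.$$
The upper bound in (3) now gives (17).

If $Q(a)\le Q_{\max}-7\beta$, then (16) follows from (18). Otherwise $Q(a)$ lies in the same interval as $b$, so $m(a)\le\operatorname{Var}(X\mid a)+225\beta^2$. The lower bound in (3) then gives (16). ■

Each call to Algorithm 2 uses fresh samples and a critic fixed by earlier calls. By a union bound, (16) and (17) hold for all $SI$ calls with probability at least $1-\delta$. In the rest of this appendix we fix such an outcome. All expectations refer to new trajectories of the MDP.

### C.2. Proof of Theorem 2

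Fix $s$, $h$ and a policy $\pi$, and run $\pi$ from $s_h=s$. After the transition at step $j$, stop the trajectory independently with probability $p_j$, unless it has already stopped.

Let $G_j:=U_j(s_j)$ if the trajectory has not stopped before step $j$. If it stops at step $i$, let $G_j:=r_i$ for all $j>i$. Then $G_j\in[0,1]$. The stopping step is uniform on $\{h,\dots,H\}$, so
$$\mathbb EG_{H+1}=p_hV_h^\pi(s).$$

Suppose the trajectory is still running at step $j$. Given the action, reward and next state, the mean of $G_{j+1}$ is the sample $X$ in (4) for that step. Therefore, given the history up to $s_j$,
$$\mathbb E_jG_{j+1}=\mathbb E_jX,\qquad\operatorname{Var}_jG_{j+1}\ge\operatorname{Var}_jX.\tag{19}$$

First take $\pi$ to be a deterministic optimal policy. By (16) and (19),
$$\mathbb E_jG_{j+1}-G_j\le\beta\operatorname{Var}_jG_{j+1}+7\kappa.$$
This also holds after stopping. Lemma 9 gives
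$$p_hV_h^*(s)\le U_h(s)+\beta+7\kappa H=U_h(s)+8\beta.$$

Next take $\pi=\hat\pi$. By (17) and (19),
$$G_j-\mathbb E_jG_{j+1}\le3\beta\operatorname{Var}_jG_{j+1}+2\kappa.$$
Applying Lemma 9 to $1-G_j$ gives
$$p_hV_h^{\hat\pi}(s)\ge U_h(s)-5\beta.$$

Hence $V_h^*(s)-V_h^{\hat\pi}(s)\le13\beta H\le\epsilon$. ■

### C.3. Proof of Theorem 3

We use the same construction, now with stopping probability $1-\gamma$ at every step. The expected number of steps is $H$, and the expected reward at the stopping step is $(1-\gamma)V^\pi(s)$. Relation (19) holds as before.

**Comparison with the optimal policy.** The value $U^i(s)$ is at least the output $\hat v$ of stage $i$ at $s$. It therefore satisfies (16) with the sample (6).

Follow a deterministic optimal policy from $s_0=s$. For $0\le j\le I$, let $G_j:=U^{I-j}(s_j)$ while the trajectory is running. Then
$$\mathbb E_jG_{j+1}-G_j\le\beta\operatorname{Var}_jG_{j+1}+7\kappa\,\mathbb 1\{\text{running at }j\}.$$
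Moreover, $\mathbb EG_I\ge(1-\gamma)V^*(s)-\gamma^I$ and $\gamma^I\le\beta$. Lemma 9 gives
$$(1-\gamma)V^*(s)\le U^I(s)+9\beta.$$

**Comparison with the returned policy.** Fix a state and let $i$ be the last stage whose output it accepted. Such a stage exists because stage $1$ is always accepted.

Inequality (17) holds at this state for the final value and policy, with $U^{i-1}$ in the sample $X$. Since $U^{i-1}\le U^I$, Lemma 10 lets us replace $U^{i-1}$ by $U^I$.

Now follow $\hat\pi$ from $s$, and let $G_j:=U^I(s_j)$ while the trajectory is running. Then
$$G_j-\mathbb E_jG_{j+1}\le3\beta\operatorname{Var}_jG_{j+1}+2\kappa\,\mathbb 1\{\text{running at }j\}.$$
Apply Lemma 9 to $1-G_j$ and let the number of steps tend to infinity. This gives
$$(1-\gamma)V^{\hat\pi}(s)\ge U^I(s)-5\beta.$$

Hence $V^*(s)-V^{\hat\pi}(s)\le14\beta H\le\epsilon$. ■

## Appendix D. Proof of Theorem 4

**The instances.** Let $h_0:=\lfloor H/2\rfloor$ and $\Delta:=120\epsilon/H\le1/4$. There are $S-2$ ordinary states and two absorbing states, *good* and *bad*. The reward is $1$ in the good state at steps $h>h_0$, and $0$ otherwise.

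Each of the $J:=(S-2)h_0$ pairs $(s,h)$ with $s$ ordinary and $h\le h_0$ has a hidden action $a_{s,h}$. These actions are independent and uniform. At such a pair, action $a$ leads to the good and bad states with respective probabilities
$$\frac{1/2+\Delta\mathbb 1\{a=a_{s,h}\}}H\qquad\text{and}\qquad\frac{1/2-\Delta\mathbb 1\{a=a_{s,h}\}}H.$$
For $h<h_0$, the remaining probability is spread uniformly over the ordinary states. For $h=h_0$, it is split equally between the absorbing states. After step $h_0$, every state is absorbing.

Let $\mathrm{err}$ be the average of $1-\hat\pi_h(a_{s,h}\mid s)$ over the $J$ pairs. From a uniform ordinary state at step $1$, the suboptimality of $\hat\pi$ is
$$(H-h_0)\sum_{h\le h_0}\Big(1-\frac1H\Big)^{h-1}\frac{\Delta}{H(S-2)}\sum_{s\text{ ordinary}}\big(1-\hat\pi_h(a_{s,h}\mid s)\big)\ \ge\ \frac{\Delta H}{12}\,\mathrm{err}.$$
Here we used $H-h_0\ge H/2$, $(1-1/H)^{h-1}\ge1/2$ and $h_0\ge H/3$. An $\epsilon$-optimal policy therefore has $\mathrm{err}\le0.1$. The assumption of the theorem implies $\mathbb E[\mathrm{err}]\le0.2$.

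**Information in one query.** Fix a pair $(s,h)$ and all the other hidden actions. Let $P_a$ be the model with $a_{s,h}=a$, and let $P_0$ be the model with no hidden action at this pair.

In case (i), the two models differ only on queries to $(s,h,a)$. Each such query has KL divergence at most $\chi:=5\Delta^2/H$ from $P_0$ to $P_a$.

In case (ii), we stop the transcript when $\hat\pi_h$ is fixed. Up to that time, the models differ only on rollouts from $(s,h,a)$. The return of such a rollout is $H-h_0$ times a Bernoulli variable. Its parameters under the two models lie in $[1/2,5/8]$ and differ by $\Delta/H$. The divergence is therefore at most $\chi:=5\Delta^2/H^2$.

**Conclusion.** Let $M:=A/(50\chi)$. Also stop the transcript just before the number of queries at $(s,h)$ would exceed $M$. Let $F_a:=\hat\pi_h(a\mid s)$ if this does not happen, and $F_a:=0$ if it does. Let $N_a$ count the queries to $(s,h,a)$ in the stopped transcript.

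By the chain rule for KL divergence and Pinsker's inequality,
$$\mathbb E_{P_a}F_a\le\mathbb E_{P_0}F_a+\sqrt{\chi\,\mathbb E_{P_0}N_a/2}.$$
Since $\sum_aF_a\le1$ and $\sum_aN_a\le M$, the average of the right side over $a$ is at most
$$\frac1A+\sqrt{\frac{\chi M}{2A}}\le0.6.$$

If $T\le MJ/10$, at most a tenth of the pairs receive more than $M$ queries. Then $\mathbb E[\mathrm{err}]\ge1-0.6-0.1=0.3$, a contradiction. Hence $T>AJ/(500\chi)$. Substituting $J\ge SH/9$ and the two values of $\chi$ proves both parts. ■

## Appendix E. Algorithms

**Algorithm 1: Softmax PG with the Normalizer Step-Size** (input: a sampler for $X$ and a baseline $b$)

1. Set $\theta_1=0$ and $W_1=1/n$.
2. For $t=1,2,\dots$, draw $a_t\sim\pi_t$, observe $X_t$, and apply Update 1 with $Y_t=X_t-b$.
3. As soon as $\sum_{j\le t}\eta_j\ge n\eta_{\max}$, return $(\bar\pi,\hat v)$ from (1).

**Algorithm 2: Softmax PG with a Learned Baseline** (input: a sampler for $X$)

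1. Run Algorithm 1 with baseline $0$, and call the returned value $b$.
2. Run Algorithm 1 afresh with baseline $b$, and return its output.

**Algorithm 3: Backward Softmax PG**

1. Set $U_{H+1}=0$.
2. For $h=H,\dots,1$ and each state $s$, run Algorithm 2 with the sample (4). Set $\hat\pi_h(\cdot\mid s)=\bar\pi$ and $U_h(s)=\hat v$.
3. Return $\hat\pi$.

**Algorithm 4: Multi-Stage Softmax PG**

1. Set $U^0=0$.
2. For $i=1,\dots,I$ and each state $s$, run Algorithm 2 with the sample (6).
   - If $\hat v\ge U^{i-1}(s)$, set $\hat\pi(\cdot\mid s)=\bar\pi$ and $U^i(s)=\hat v$.
   - Otherwise, keep $\hat\pi(\cdot\mid s)$ and set $U^i(s)=U^{i-1}(s)$.
3. Return $\hat\pi$.

## Appendix F. Extra Lemmas

The first lemma is a standard form of Freedman's inequality [7]. When applying it, we set all increments after iteration $N$ to zero.

**Lemma 8** *Let $D_j$ be adapted, with $|D_j|\le B_j$ for a predictable sequence $B_j$. Fix $\lambda,\Lambda>0$. With probability at least $1-2e^{-\Lambda}$, for every $t$ such that $\max_{j<t}B_j\le\lambda$,*
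$$\Big|\sum_{j<t}(D_j-\mathbb E_jD_j)\Big|\le\frac1\lambda\sum_{j<t}\mathbb E_jD_j^2+\lambda\Lambda.$$

**Proof** Fix a sign and let $y_j:=\pm D_j\mathbb 1\{B_j\le\lambda\}/\lambda$. Since $|y_j|\le1$,
$$\mathbb E_je^{y_j}\le1+\mathbb E_jy_j+\mathbb E_jy_j^2\le\exp\big(\mathbb E_jy_j+\mathbb E_jy_j^2\big).$$
So $\exp\big(\sum_{j<t}(y_j-\mathbb E_jy_j-\mathbb E_jy_j^2)\big)$ is a non-negative supermartingale started at $1$. It ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. A union bound over the two signs finishes the proof. ■

The next lemma is a form of the total variance argument of [3].

**Lemma 9** *Let $G_0,\dots,G_J\in[0,1]$ be adapted, with $G_0$ deterministic, and let $c\in[0,1/2]$. Suppose that, given the history up to time $j$,*
$$\mathbb E_jG_{j+1}-G_j\le c\operatorname{Var}_jG_{j+1}+k_j,$$
*where $k_j\ge0$ is adapted. Then $\mathbb EG_J\le G_0+c+\mathbb E\sum_{j<J}k_j$.*

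**Proof** The function $\phi(y):=y-cy^2$ is non-decreasing and $1$-Lipschitz on $[0,1]$. Hence
$$\mathbb E_j\phi(G_{j+1})=\phi(\mathbb E_jG_{j+1})-c\operatorname{Var}_jG_{j+1}\le\phi(G_j)+k_j.$$
Sum over $j$ and use $y-c\le\phi(y)\le y$. ■

**Lemma 10** *If $0\le X\le X'\le1$ and $c\in[0,1/2]$, then $\mathbb EX+c\operatorname{Var}X\le\mathbb EX'+c\operatorname{Var}X'$.*

**Proof** Let $X_\tau:=X+\tau(X'-X)$ for $\tau\in[0,1]$. The derivative of $\mathbb EX_\tau+c\operatorname{Var}X_\tau$ in $\tau$ is
$$\mathbb E\big[(X'-X)\big(1+2c(X_\tau-\mathbb EX_\tau)\big)\big]\ge0.\qquad■$$
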